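\documentclass{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}

\title{A Short Convergence Proof for\\ Gradient Based Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gradient based clustering alternates between assigning each data point to a nearest center and moving the centers by one gradient step. Armacki, Bajovic, Jakovetic and Kar proved that the centers converge to a fixed point, from every initialization and for every step-size below $2/L$. We give a short, self-contained proof of their theorem. It rests on one observation: a multiple of the clustering cost, plus the truncated squared distance to an accumulation point, never increases. Convergence follows at once, and the fixed point property is obtained afterwards, by taking limits in the two update rules. Continuity of the assignment distance, which the original proof uses without listing it as an assumption, enters only in this last step. A three-point example shows that it cannot be dropped there.
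\end{abstract}

\section{Introduction}

Center based clustering summarizes a dataset by $K$ representative points. The standard way to find them is Lloyd's algorithm \cite{lloyd}, which repeatedly groups the data around the current centers and replaces each center by the mean of its group. The mean is the best center for every Bregman divergence \cite{banerjee}, but for robust losses, such as the Huber loss \cite{huber}, the best center generally has no closed form. Armacki, Bajovic, Jakovetic and Kar \cite{gbc} therefore proposed to move the centers by a single gradient step. Their main result \cite[Theorem 1]{gbc} is that, for smooth, convex and coercive costs, the entire sequence of centers converges to a fixed point.

It is easy to see that the cost decreases and that the centers stay bounded. The difficulty is to exclude several accumulation points, since the function being descended changes with the clustering. The proof in \cite{gbc} consists of six lemmas and handles this in four stages: 1) an accumulation point $x_*$ is shown to be a fixed point; 2) the clusterings that are optimal at $x_*$ are split into stationary and non-stationary ones, and the gradients of the latter are bounded away from zero near $x_*$; 3) the non-stationary ones are shown not to occur near $x_*$ after a waiting time; 4) the iterates are then trapped, by induction, in arbitrarily small balls around $x_*$.

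In this paper we show that these four stages can be replaced by one monotonicity statement. Let $F(x)$ be the cost of centers $x$ under their best clustering. For any accumulation point $x_*$ of the centers $x_t$, there are constants $r,\kappa>0$ for which
\begin{equation*}
    \min\{\|x_t-x_*\|^2,r^2\}+\kappa F(x_t)
\end{equation*}
is non-increasing from the first iteration on. The point is that we compare values of the cost rather than gradients. We need only that $x_*$ costs no more than any iterate, which is automatic, and it does not matter which clusterings are stationary at $x_*$. The truncation takes care of the iterates far from $x_*$.

We next place the argument among earlier results. The proof in \cite{gbc} follows a scheme of Kar and Swenson \cite{kar} for networked $K$-means, and versions of the theorem for distributed data appear in \cite{dgc}, \cite{dgc2}. Ding et al.\ \cite{ding} study a gradient variant of Lloyd's algorithm for general sums of minima. Portales et al.\ \cite{portales} prove sequential convergence of Lloyd's algorithm for quantization through the Kurdyka--\L{}ojasiewicz inequality, which is not assumed here.

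The method is also an iteration that switches between finitely many averaged maps. For such iterations, Tam \cite{tam} and Dao and Tam \cite{daotam} prove local convergence near strong fixed points. Alcantara and Lee \cite[Theorem 4.4]{alcantara} obtain convergence of the whole sequence when the iteration is single-valued at an accumulation point, a condition that has to be verified when there are ties. Zaslavski \cite[Theorem 2.2]{zaslavski} proves global convergence when all the maps share a fixed point, which already fails for the $K$-means cost. The last part of his proof can be adapted to clustering, but it goes through the same four stages as \cite{gbc}.

Our ingredients have the following origins. Descent and boundedness are Lemmas 1 and 5 of \cite{gbc}, which we reprove. The fact that a piece of a finite minimum that is inactive at a point stays inactive nearby is standard; cf.\ \cite{daotam} and \cite[Lemma 2]{gbc}. Measuring the distance to a point that costs no more than any iterate is the quasi-Fej\'er argument of Burachik et al.\ \cite{burachik} and Kiwiel and Murty \cite{kiwiel}, for steepest descent on a single convex or quasiconvex function. Potentials that add a cost to a squared distance are also common in convex optimization, e.g., \cite{handbook}. What we add is that the quasi-Fej\'er estimate holds near an accumulation point for the non-convex clustering cost, and that truncation turns this local estimate into a monotone sequence.

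\textbf{Paper organization}. Sections \ref{sec:problem} and \ref{sec:method} recall the problem and the algorithm. Section \ref{sec:analysis} states and proves the theorem. Section \ref{sec:fixed}, on which the proof does not depend, examines the role of continuity of the distance, and Section \ref{sec:conclusion} summarizes. One textbook inequality is proved in the Appendix.

\textbf{Notation}. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Convergence and continuity always refer to this norm, and an accumulation point is the limit of a subsequence. We let $[K]=\{1,\ldots,K\}$. A vector $x\in\R^{Kd}$ consists of $K$ centers $x(1),\ldots,x(K)\in\R^d$. Iterations are indexed by the subscript $t=0,1,\ldots$, and $\nabla_x$ is the gradient in the first argument.

\section{Problem formulation}\label{sec:problem}

This section recalls the setting of \cite{gbc}. We are given an integer $K>1$ and a finite dataset $\D\subset\R^d$, with a weight $p_y>0$ for each $y\in\D$. A \emph{clustering} is a tuple $C=(C(1),\ldots,C(K))$ of disjoint, possibly empty sets with union $\D$. The set $\C$ of all clusterings is finite.

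Points are assigned using a distance $g:\R^d\times\R^d\to[0,\infty)$, and assignments are charged using a loss $f:\R^d\times\R^d\to[0,\infty)$, differentiable in its first argument. The two are linked as follows.

\begin{assumption}\label{as:order}
For $u,w,y\in\R^d$, if $g(u,y)\leq g(w,y)$, then $f(u,y)\leq f(w,y)$.
\end{assumption}

The aim is to minimize, over $x\in\R^{Kd}$ and $C\in\C$, the cost
\begin{equation*}
    J(x,C)=\sum_{i\in[K]}\sum_{y\in C(i)}p_yf(x(i),y).
\end{equation*}
Minimizing over the clustering alone gives the continuous function
\begin{equation}\label{eq:F}
    F(x)\coloneqq\min_{C\in\C}J(x,C)=\sum_{y\in\D}p_y\min_{i\in[K]}f(x(i),y).
\end{equation}

\section{The method}\label{sec:method}

The algorithm of \cite{gbc} takes initial centers $x_0\in\R^{Kd}$ and a step-size $\alpha>0$, and repeats two steps.
\begin{enumerate}
    \item \textit{Cluster reassignment}: breaking ties arbitrarily, choose $C_{t+1}\in\C$ so that, for all $i,j\in[K]$ and $y\in C_{t+1}(i)$,
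    \begin{equation}\label{eq:assign}
        g(x_t(i),y)\leq g(x_t(j),y).
    \end{equation}
    \item \textit{Center update}: set
    \begin{equation}\label{eq:update}
        x_{t+1}=x_t-\alpha v_t,\qquad v_t\coloneqq\nabla_xJ(x_t,C_{t+1}).
    \end{equation}
\end{enumerate}

The remaining assumptions of \cite{gbc}, with their original numbering, are the following.

\begin{assumption}\label{as:metric}
The distance $g$ is a metric on $\R^d$.
\end{assumption}

\begin{remark}\label{rmk:cont}
In \cite{gbc} this metric is also taken to be continuous: the proofs of Lemmas 3 and 6 there use that $u_n\to u$ implies $g(u_n,u)\to0$. By the triangle inequality, it follows that
\begin{equation}\label{eq:cont}
    g(\cdot,y)\text{ is continuous for every }y\in\D.
\end{equation}
We use \eqref{eq:cont}, but none of the metric axioms. Section \ref{sec:example} shows that the theorem of \cite{gbc} is false if discontinuous metrics are admitted.
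\end{remark}

\begin{assumption}\label{as:coercive}
For each $y$, $f(u,y)\to\infty$ as $\|u\|\to\infty$.
\end{assumption}

\begin{assumption}\label{as:coco}
There is an $L>0$ such that, for each $C\in\C$, the function $h=J(\cdot,C)$ satisfies, for all $x,z\in\R^{Kd}$,
\begin{equation}\label{eq:coco}
    \langle\nabla h(x)-\nabla h(z),x-z\rangle\geq\frac1L\|\nabla h(x)-\nabla h(z)\|^2.
\end{equation}
\end{assumption}

\begin{remark}
We use Assumption \ref{as:coco} only through its standard consequences (Lemma \ref{lm:taylor} in the Appendix): $\nabla h$ is continuous, and
\begin{equation}\label{eq:taylor}
    0\leq h(z)-h(x)-\langle\nabla h(x),z-x\rangle\leq\frac L2\|z-x\|^2.
\end{equation}
\end{remark}

\section{Convergence analysis}\label{sec:analysis}

We first recall what a fixed point is, and then state the theorem.

\begin{definition}
For $x\in\R^{Kd}$, let $U_x$ be the set of clusterings $C$ with $g(x(i),y)\leq g(x(j),y)$ for all $i,j\in[K]$ and $y\in C(i)$, and let
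\begin{equation*}
    \overline U_x=\{C\in U_x:\nabla_xJ(x,C)=0\}.
\end{equation*}
The point $x$ is a \emph{fixed point} if $\overline U_x\neq\emptyset$.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:order}, \ref{as:coercive} and \ref{as:coco} hold and that $0<\alpha<\frac2L$. Then, for every $x_0\in\R^{Kd}$, the centers $x_t$ produced by \eqref{eq:assign}--\eqref{eq:update} converge to some $x_*\in\R^{Kd}$. Under \eqref{eq:cont}, the limit $x_*$ is a fixed point, and $C_t\in\overline U_{x_*}$ for all sufficiently large $t$.
\end{theorem}

By Remark \ref{rmk:cont}, this contains \cite[Theorem 1]{gbc}, with the same range of step-sizes. The last assertion is the finite-time statement about clusters in \cite[Lemma 4]{gbc}.

The proof uses two lemmas, both under the hypotheses of the first part of the theorem. By Assumption \ref{as:order}, step \eqref{eq:assign} gives each point a center of least loss, so
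\begin{equation}\label{eq:active}
    J(x_t,C_{t+1})=F(x_t).
\end{equation}
Hence \eqref{eq:taylor} reads, for every $z\in\R^{Kd}$,
\begin{equation}\label{eq:key}
    0\leq J(z,C_{t+1})-F(x_t)-\langle v_t,z-x_t\rangle\leq\tfrac L2\|z-x_t\|^2.
\end{equation}
The first lemma draws the usual conclusions from the upper bound. Put $c=\alpha(1-\alpha L/2)>0$.

\begin{lemma}\label{lm:descent}
We have $F(x_{t+1})\leq F(x_t)-c\|v_t\|^2$ for all $t$, and the sequence $\{x_t\}$ is bounded.
\end{lemma}
\begin{proof}
Taking $z=x_{t+1}$ in \eqref{eq:key} gives
\begin{equation*}
    F(x_{t+1})\leq J(x_{t+1},C_{t+1})\leq F(x_t)-c\|v_t\|^2.
\end{equation*}
In particular, $J(x_{t+1},C_{t+1})\leq F(x_0)$. If $C_{t+1}(i)$ is empty, then $x_{t+1}(i)=x_t(i)$. Otherwise, since $f\geq0$, the center $x_{t+1}(i)$ lies in
\begin{equation*}
    B=\bigcup_{y\in\D}\{u\in\R^d:p_yf(u,y)\leq F(x_0)\}.
\end{equation*}
Thus $x_t(i)$ never leaves $B\cup\{x_0(i)\}$, which is bounded by Assumption \ref{as:coercive}.
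\end{proof}

The second lemma, which is the main step, uses the lower bound in \eqref{eq:key}.

\begin{lemma}\label{lm:potential}
Let $x_*$ be an accumulation point of $\{x_t\}$. Then, for some $r>0$, the sequence
\begin{equation*}
    V_t=\min\{\|x_t-x_*\|^2,r^2\}+\frac{\alpha^2}{c}F(x_t)
\end{equation*}
is non-increasing.
\end{lemma}
\begin{proof}
Since $F$ is continuous and $F(x_t)$ is non-increasing, $F(x_*)\leq F(x_t)$ for all $t$. By continuity and the finiteness of $\C$, we can choose $r>0$ so that every $C$ with $J(x_*,C)>F(x_*)$ also has $J(x,C)>F(x)$ whenever $\|x-x_*\|<r$.

If $\|x_t-x_*\|\geq r$, the first term of $V_t$ is at its maximum and the second does not increase, so $V_{t+1}\leq V_t$.

If $\|x_t-x_*\|<r$, then \eqref{eq:active} and the choice of $r$ give $J(x_*,C_{t+1})=F(x_*)\leq F(x_t)$. Taking $z=x_*$ in \eqref{eq:key}, we get $\langle v_t,x_*-x_t\rangle\leq0$. Together with Lemma \ref{lm:descent}, this yields
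\begin{align*}
    &\|x_{t+1}-x_*\|^2\\
    &\quad=\|x_t-x_*\|^2+2\alpha\langle v_t,x_*-x_t\rangle+\alpha^2\|v_t\|^2\\
    &\quad\leq\|x_t-x_*\|^2+\frac{\alpha^2}{c}\big(F(x_t)-F(x_{t+1})\big).
\end{align*}
Hence $V_{t+1}\leq\|x_{t+1}-x_*\|^2+\frac{\alpha^2}{c}F(x_{t+1})\leq V_t$.
\end{proof}

The theorem now follows by taking limits.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lm:descent}, $\{x_t\}$ has an accumulation point $x_*$. Take $r$ and $V_t$ from Lemma \ref{lm:potential}. Both $V_t$ and $F(x_t)$ are non-negative and non-increasing, so they converge, and therefore so does $\min\{\|x_t-x_*\|^2,r^2\}$. Its limit is zero, because $x_*$ is an accumulation point. Thus $x_t\to x_*$.

Let $C$ be any clustering with $C_{t+1}=C$ for infinitely many $t$, and let $t\to\infty$ through these indices. Then \eqref{eq:update} gives $\nabla_xJ(x_*,C)=0$, while \eqref{eq:assign} and \eqref{eq:cont} give $C\in U_{x_*}$. So $C\in\overline U_{x_*}$. Since $\C$ is finite, only such clusterings occur from some iteration on.
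\end{proof}

\begin{remark}
The proof never uses that a gradient step is nonexpansive, so it also applies without Lipschitz gradients. In place of Assumption \ref{as:coco}, suppose that each $J(\cdot,C)$ is convex, and that the step-sizes $\alpha_t\in(0,\bar\alpha]$ satisfy the Armijo condition $J(x_{t+1},C_{t+1})\leq F(x_t)-\sigma\alpha_t\|v_t\|^2$ for a fixed $\sigma>0$. The same argument, with $\bar\alpha/\sigma$ in place of $\alpha^2/c$ in $V_t$, shows that the centers converge.
\end{remark}

\section{Fixed point analysis}\label{sec:fixed}

The centers converge whether or not $g$ is continuous. This section describes what can be said about their limit when \eqref{eq:cont} is not assumed.

\subsection{Case study: Strictly increasing losses}

The limit is always a fixed point with respect to the loss. It is also one with respect to the distance when the loss preserves strict inequalities, as the $K$-means and Huber losses do, and as is assumed in \cite{dgc}.

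\begin{lemma}
Under Assumptions \ref{as:order}, \ref{as:coercive} and \ref{as:coco}, with $0<\alpha<\frac2L$, let $x_*=\lim x_t$ and let $C$ occur infinitely often in $\{C_t\}$. Then $\nabla_xJ(x_*,C)=0$ and, for all $i,j\in[K]$ and $y\in C(i)$,
\begin{equation}\label{eq:fopt}
    f(x_*(i),y)\leq f(x_*(j),y).
\end{equation}
If, moreover, $g(u,y)<g(w,y)$ always implies $f(u,y)<f(w,y)$, then $C\in\overline U_{x_*}$.
\end{lemma}
\begin{proof}
The gradient was shown to vanish in the proof of Theorem \ref{thm:main}, without using \eqref{eq:cont}. Whenever $C_{t+1}=C$, Assumption \ref{as:order} and \eqref{eq:assign} give $f(x_t(i),y)\leq f(x_t(j),y)$, and \eqref{eq:fopt} follows by continuity of $f(\cdot,y)$. Under the additional hypothesis, \eqref{eq:fopt} excludes $g(x_*(j),y)<g(x_*(i),y)$, so $C\in U_{x_*}$.
\end{proof}

\subsection{Case study: A discontinuous metric}\label{sec:example}

The next lemma shows that the appeal to continuity, both here and in \cite{gbc}, cannot simply be removed.

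\begin{lemma}
There is an instance satisfying Assumptions \ref{as:order}--\ref{as:coco}, with $\alpha<\frac2L$, in which the limit of the centers is not a fixed point.
\end{lemma}
\begin{proof}
Take $d=1$, $K=2$, $\D=\{-2,0,1\}$, $p_y=\frac13$ and $f(u,y)=\frac12(u-y)^2$. Let $g(u,y)=|u-y|+m(u,y)$, where
\begin{equation*}
    m(u,y)=\begin{cases}
        0,&u=y,\\
        1,&0<|u-y|<1\text{ or }\{u,y\}=\{0,1\},\\
        2,&\text{otherwise}.
    \end{cases}
\end{equation*}
The function $m$ is symmetric and takes only the values $1$ and $2$ off the diagonal, so it is a metric, and hence so is $g$. If $|u-y|>|w-y|$, then $m(u,y)\geq m(w,y)$, and so $g(u,y)>g(w,y)$. The contrapositive is Assumption \ref{as:order}. Assumption \ref{as:coercive} is clear. Each $J(\cdot,C)$ is a quadratic whose Hessian is diagonal with entries in $[0,1]$, so Assumption \ref{as:coco} holds with $L=1$.

Let $\alpha=1$ and $x_0=(0,1)$. If $x_t=(a,1)$ with $-1<a\leq0$, every data point has a unique nearest center in the Euclidean distance, which forces $C_{t+1}=(\{-2,0\},\{1\})$ and $v_t=(\frac23(a+1),0)$. By induction, $x_t=(-1+3^{-t},1)$, which tends to $x_*=(-1,1)$. However, $g(-1,0)=3>2=g(1,0)$, so the only element of $U_{x_*}$ is $C=(\{-2\},\{0,1\})$. For this clustering, $\nabla_xJ(x_*,C)=(\frac13,\frac13)\neq0$.
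\end{proof}

\section{Conclusion}\label{sec:conclusion}

The convergence theorem for gradient based clustering follows from the two sides of inequality \eqref{eq:key}. The upper bound, taken at the next iterate, gives descent and boundedness. The lower bound, taken at an accumulation point, makes a truncated potential monotone, which forces the whole sequence of centers to converge. The fixed point property of the limit and the finite-time statement about the clusters are then consequences of convergence, and need no lemmas of their own.

\appendix

The following fact is classical, see, e.g., \cite{nesterov}. We prove it so that the argument relies on no outside result.

\begin{lemma}\label{lm:taylor}
If a differentiable function $h$ satisfies \eqref{eq:coco} for all $x,z$, then $\nabla h$ is $L$-Lipschitz and \eqref{eq:taylor} holds.
\end{lemma}
\begin{proof}
The Lipschitz bound follows from \eqref{eq:coco} and the Cauchy--Schwarz inequality. Put $w=z-x$. For $s\in(0,1]$, inequality \eqref{eq:coco} and the Lipschitz bound give
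\begin{equation*}
    0\leq\langle\nabla h(x+sw)-\nabla h(x),w\rangle\leq Ls\|w\|^2.
\end{equation*}
Integrating over $s$ from $0$ to $1$ gives \eqref{eq:taylor}.
\end{proof}

\end{document}
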